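# The Price of Two-Gain Feedback in Constrained Linear Quadratic Control with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider scalar-state linear–quadratic control with input constraints and centered additive noise. A two-gain policy applies one gain to positive states and another to negative states, and such policies are optimal when there is no additive noise. First, we treat time-invariant problems whose input cone can move the state in both directions, with cost asymmetry $\rho$ between the two directions. For each state coefficient $A>1$ and each nondegenerate light-tailed noise law, the normalized long-run cost is $\Theta(\rho)$ for the Riccati gains, $\Theta(\rho^{2/3})$ for the best constant gains, and $\rho^{1/2+o(1)}$ for the best time-varying gains. The true optimum is $O(\log^2\rho)$. For $A\le1$ only a constant factor is lost. Second, with $A>1$, Gaussian noise, zero initial state and one further constraint, even time-varying gains cost $\Theta(\rho^{2/3})$. Finally, we give three-stage time-varying examples in which projected policy gradient with small steps stays an arbitrarily large factor above the best two-gain policy.

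## 1. Introduction

Input constraints usually destroy the explicit solution of a linear–quadratic (LQ) problem. An exception occurs when the state is scalar and both the dynamics and the constraints are positively homogeneous. The value function then has two quadratic pieces, and an optimal feedback uses one gain on each half-line. Hu and Zhou [3] proved this for cone constraints in continuous time. Wu, Gao, Li and Shi [2] proved it for constraints $Hu\le d|x|$ in discrete time. In both works the noise is multiplicative.

A class with two gains per stage is attractive for policy learning. Policy gradient converges globally for unconstrained LQ control [4, 5], and Bhandari and Russo [6] trace such guarantees to closure of the policy class under policy improvement. Policy gradient for a scalar regulator with homogeneous constraints is studied in [7]. For interval constraints in continuous time, [8] compares optimal and projected LQ feedback numerically.

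Zhang, Zhang and Wu [1] bring constraints and additive noise into one learning framework. They state that two-gain policies remain optimal under additive noise [1, Section 2.2], and they give a global convergence analysis for unconstrained affine policies [1, Section 3]. Additive noise, however, breaks homogeneity. We determine how much of the optimality statement survives, and whether global convergence extends to the two-gain class. We know of no earlier sharp estimate of the loss of this class.

**Contributions.** Consider a time-invariant problem with $A>1$ and an input cone that can move the state both ways. Let the noise be centered and nondegenerate, with an exponential moment. Let $\rho\ge2$ be the asymmetry defined in (2.3). Theorem 3.8 gives the following long-run costs per stage, after normalization, with constants depending only on $A$ and the noise law.

| Policy | Cost per stage |
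|---|---|
| Two gains from the noise-free Riccati equations | $\Theta(\rho)$ |
| Best two gains, constant in time | $\Theta(\rho^{2/3})$ |
| Best two gains, varying in time | between $c\sqrt\rho$ and $\sqrt\rho\,e^{C\sqrt{\log\rho}}$ |
| Best feasible policy | $O(\log^2\rho)$ |

These bounds hold on every such instance. Hence the optimality statement of [1] cannot be repaired by changing the gains, even up to a constant factor. Moreover, although the problem is convex and time-invariant, oscillating gains beat all constant gains by a factor $\rho^{1/6-o(1)}$. For $A\le1$, the Riccati gains are within a constant factor of optimal.

Theorem 3.9 shows, for Gaussian noise and $x_0=0$, that one additional constraint of the type allowed in [1] removes the advantage of oscillation. Theorem 4.1 shows that global convergence fails for two-gain policies on time-varying problems, already under the constraint $u\ge0$.

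That periodic controllers can outperform time-invariant ones is classical [9]. Our schedule uses time variation to make the noise look heavy-tailed after rescaling. It is inspired by stable processes that are returned to the half-line at a point determined by their overshoot [10, 11], although we use no result from those papers. Lemma 3.5 uses Lindley's recursion [12].

**Notations and Organization.** We write $x^\pm=\max\{\pm x,0\}$, and $\|X\|=(\mathbb EX^2)^{1/2}$ for a random variable $X$. In Sections 2 and 3, the positive constants $c,C$ depend only on $A$ and the noise law, and may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

Section 2 formulates the problem. Section 3 proves the lower bounds, the upper bounds and the main theorems. Section 4 gives two examples, including the failure of policy gradient. Section 5 concludes.

## 2. Problem Setup

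### 2.1 LQ Problem with Constraints

The model of [1, Section 2.2] has a scalar state, an input $u_t\in\mathbb R^n$, and
$$
x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\qquad H_tu_t\le d_t|x_t|. \tag{2.1}
$$
The noises are i.i.d., centered and independent of the square-integrable initial state. A feasible policy may use the whole past. Its cost is
$$
J_T=\mathbb E\Big[\sum_{t=0}^{T-1}\big(Q_tx_t^2+u_t^\top R_tu_t\big)+Q_Tx_T^2\Big],\qquad Q_t>0,\quad R_t\succ0 .
$$
A *two-gain policy* has the form
$$
u_t=\hat K_tx_t^++\bar K_tx_t^-,\qquad H_t\hat K_t\le d_t,\quad H_t\bar K_t\le d_t, \tag{2.2}
$$
with deterministic vectors $\hat K_t,\bar K_t$.

### 2.2 Time-Invariant Problem with Cone Constraints

The following assumption is in force through Section 3, except that Theorem 3.9 adds one constraint.

**Assumption 2.1.** The data do not depend on $t$, and $d=0$. The noise is scalar with $D=1$ and variance $\sigma^2\in(0,\infty)$. Both numbers
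$$
r_\pm=\min\{u^\top Ru:\ Hu\le0,\ Bu=\pm1\}
$$
are finite.

Taking $D=1$ only renames $Dw_t$. When $A\ge1$, finiteness of $r_\pm$ is necessary for stabilizing states of both signs.

After reflecting the state if necessary, we have $r_-\le r_+$, so pushing upward is the expensive direction. We set
$$
\rho=\frac{Q+r_+}{Q+r_-} \tag{2.3}
$$
and scale the cost so that $Q+r_-=1$.

Put $v_t=Bu_t$ and $y_t=Ax_t+v_t$, so that $x_{t+1}=y_t+w_t$. We may always use the cheapest input that produces $v_t$. The stage cost is then
$$
Qx_t^2+r_-(v_t^-)^2+r_+(v_t^+)^2,
$$
and a two-gain policy is a choice of real slopes $f_t,g_t$ with
$$
y_t=f_tx_t^++g_tx_t^- . \tag{2.4}
$$

Let $J^{\rm opt}$, $J^{\rm var}$ and $J^{\rm con}$ denote $\limsup_{T\to\infty}T^{-1}\inf J_T$, where the infimum runs over all feasible policies, all two-gain policies, and two-gain policies that are constant in time, respectively. The policies may depend on $T$. All our lower bounds also hold for the $\liminf$.

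### 2.3 The Riccati Policy

Without noise, homogeneity gives the value functions $V_t(x)=\hat P_t(x^+)^2+\bar P_t(x^-)^2$ and an optimal two-gain policy. We call it the *Riccati policy*, and write $J^{\rm Ric}$ for $\limsup_T J_T/T$ when it is applied to the noisy system.

Both coefficients are at least $Q$ and are nondecreasing in the remaining horizon. If $A>0$, the optimal $y$ lies between $0$ and $Ax$. Then $\hat P_t$ and $\bar P_t$ solve
$$
P_t=Q+\frac{A^2rP_{t+1}}{r+P_{t+1}},\qquad\text{with}\qquad \frac{y_t}{x_t}=\frac{Ar}{r+P_{t+1}}, \tag{2.5}
$$
for $r=r_-$ and $r=r_+$, respectively.

**Lemma 2.2.** Every feasible policy satisfies
$$
J_T\ge \mathbb EV_0(x_0)+\sigma^2\sum_{t=1}^T\min\{\hat P_t,\bar P_t\}.
$$
The Riccati policy satisfies the reverse inequality with $\max$ in place of $\min$.

*Proof.* The function $V_t$ is $C^1$, and its second derivative takes the values $2\hat P_t$ and $2\bar P_t$. Hence $\mathbb EV_t(y+w)-V_t(y)$ lies between $\sigma^2\min\{\hat P_t,\bar P_t\}$ and $\sigma^2\max\{\hat P_t,\bar P_t\}$. The stage cost plus $V_{t+1}(y_t)$ is at least $V_t(x_t)$, with equality for the Riccati policy. Take expectations and sum. ∎

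## 3. State Dynamics and Cost Analysis

Set $e_0=\mathbb Ew^-/3>0$, and fix $b\in(0,1)$ with $\mathbb P(w\le-2b)>0$.

### 3.1 Lower Bounds for Two-Gain Policies

A two-gain policy can rescale the positive states, but rescaling does not reduce their relative dispersion. The noise keeps increasing that dispersion, and only visits to the expensive half-line can undo the increase. To measure this effect, let
$$
\phi(z)=\sqrt{1+z^2},\qquad \chi_s(x)=s\,\phi(x/s)-x .
$$
The function $\phi$ is convex and $1$-Lipschitz. The function $\chi_s$ is decreasing and $2$-Lipschitz, with $0\le\chi_s(x)\le s+2|x|$.

**Lemma 3.1.** Let $Y$ be integrable and independent of $w$, and let $s\ge e_0$. Then
$$
\mathbb E\phi\Big(\frac{Y+w}{s}\Big)-\mathbb E\phi\Big(\frac Ys\Big)\ge\frac{c}{s^2}\,\mathbb P(|Y|\le2s).
$$
Equivalently, $\mathbb E\chi_s(Y+w)-\mathbb E\chi_s(Y)\ge (c/s)\,\mathbb P(|Y|\le2s)$.

*Proof.* The first-order Taylor term has mean zero, and the remainder is nonnegative. Choose $M$ with $\mathbb E[w^2;|w|\le M]>0$. On $\{|Y|\le2s,\ |w|\le M\}$ the remainder is at least $\frac{w^2}{2s^2}\min_{|z|\le2+M/e_0}\phi''(z)$. ∎

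For a two-gain policy, define
$$
S_t=\mathbb Ex_{t+1}^2\ge\sigma^2,\qquad \nu_t=\mathbb E\big[(x_{t+1}^-)^2+(g_t^+x_t^-)^2\big].
$$

**Lemma 3.2.** Let $A>1$ and $\rho\ge2$. Choose an integer $n_0\ge1$ with $r_+A^{-2n_0}\le Q$, and put $N=T-n_0$. Every two-gain policy satisfies
$$
\mathbb Ex_0^2+\sum_{t<N}(S_t+\rho\nu_t)\lesssim J_T .
$$

*Proof.* We have $Ax_t=y_t-v_t$, and $y_t$ is the conditional mean of $x_{t+1}$. Jensen's inequality gives
$$
A\|x_t\|\le\|x_{t+1}\|+\|v_t\|,\qquad A\|x_t^-\|\le\|x_{t+1}^-\|+\|v_t^+\|.
$$
Iterate up to time $T$ and apply Young's convolution inequality to obtain
$$
\sum_{t\le N}\|x_t\|^2\lesssim\sum_{t<T}\|v_t\|^2+A^{-2n_0}\|x_T\|^2,\qquad
\sum_{t\le N}\|x_t^-\|^2\lesssim\sum_{t<T}\|v_t^+\|^2+A^{-2n_0}\|x_T\|^2 .
$$
Multiply the first bound by $r_-$ and the second by $r_+$. Both right sides are then $\lesssim J_T$. Adding $Q\sum_t\|x_t\|^2\le J_T$ to each gives
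$$
\sum_{t\le N}\big(\|x_t\|^2+\rho\|x_t^-\|^2\big)\lesssim J_T.
$$
Finally, $g_t^+x_t^-\le v_t^+$ and $r_+\ge\rho/2$. ∎

Define the scale-invariant potential
$$
F(x)=\mathbb E\,\phi\big(x^+/\mathbb Ex^+\big)\in[1,2],
$$
with $F(x)=1$ if $\mathbb Ex^+=0$. If $X\ge0$ and $\mathbb EX,\mathbb EZ>0$, the triangle inequality through $X/\mathbb EZ$ gives
$$
\mathbb E\Big|\frac X{\mathbb EX}-\frac Z{\mathbb EZ}\Big|\le\frac{2\,\mathbb E|X-Z|}{\mathbb EZ}. \tag{3.1}
$$

**Lemma 3.3 (One-Step Inequality).** Let $x$ be square-integrable and independent of $w$. Put $y=fx^++gx^-$ and $x'=y+w$, and define
$$
S=\mathbb Ex'^2,\qquad \nu=\mathbb E\big[(x'^-)^2+(g^+x^-)^2\big],\qquad e=2\,\mathbb Ex'^-+g^+\mathbb Ex^- .
$$
If $e\le e_0$, then $\mu=f^+\mathbb Ex^+$ lies in $[2e_0,\sqrt S]$, $\mathbb Ex'^+\ge e_0$, and
$$
F(x')-F(x)\ge\frac c{\mu^2}-\frac{2e}{\mu}. \tag{3.2}
$$
In all cases,
$$
F(x')-F(x)\ge\frac cS-C\nu . \tag{3.3}
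$$

*Proof.* Let $Y=f^+x^+$. Since $y^+=Y+g^+x^-$,
$$
x'^+-(Y+w)=x'^--y^-+g^+x^- .
$$
Also $\mathbb Ey^-\le\mathbb Ex'^-$ by Jensen's inequality. Hence $\mathbb E|x'^+-(Y+w)|\le e$, and in particular $\mathbb E(Y+w)^-\le e$.

Suppose that $e\le e_0$. From $w^-\le(Y+w)^-+Y$ we get $\mu\ge3e_0-e\ge2e_0$. Consequently $\mathbb Ex'^+\ge\mu-e\ge e_0$. Moreover, $\mu^2\le\mathbb Ey^2\le S$.

Since $f>0$, we have $F(x)=\mathbb E\phi(Y/\mu)$. Markov's inequality gives $\mathbb P(Y\le2\mu)\ge1/2$. Lemma 3.1, followed by (3.1) with $X=x'^+$ and $Z=Y+w$, proves (3.2).

Since $e\le3\sqrt\nu$, the inequality $2e/\mu\le c/(2\mu^2)+2e^2/c$ turns (3.2) into (3.3). If instead $e>e_0$, then $\nu\ge e_0^2/9$. In that case (3.3) holds for large $C$, because its left side is at least $-1$ and $S\ge\sigma^2$. ∎

**Proposition 3.4.** If $A>1$ and $\rho\ge2$, then
$$
J^{\rm var}\gtrsim\sqrt\rho,\qquad J^{\rm Ric}\gtrsim\rho,\qquad J^{\rm con}\gtrsim\rho^{2/3}.
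$$

*Proof.* *Time-varying gains.* Summing (3.3) gives $\sum_{t<N}\nu_t\ge c\sum_{t<N}S_t^{-1}-C$. By Lemma 3.2, every two-gain policy satisfies
$$
J_T\ge c\sum_{t<N}\Big(S_t+\frac\rho{S_t}\Big)-C\rho\ \ge\ cN\sqrt\rho-C\rho . \tag{3.4}
$$

*Riccati gains.* The positive fixed point of (2.5) satisfies $r+P>A^2r$. Thus both slopes have modulus below $1/A$, except during a number of final stages that does not depend on $T$. It follows that $S_t\le C$ for all but $O(1)$ stages, and the first inequality in (3.4) gives the claim.

*Constant gains.* We may assume $J_T\le\rho T$. Let $\tau$ be uniform on $\{0,\dots,N-1\}$ and independent of the process. Apply Lemma 3.3 to $x=x_\tau$ and $x'=x_{\tau+1}$. Then $S$ and $\nu$ are the averages of $S_t$ and $\nu_t$. By Lemma 3.2, the second moments of $x$ and $x'$ are at most $C\rho$ for large $T$.

The laws of $x$ and $x'$ differ by at most $1/N$ in total variation. They can therefore be coupled so that $\mathbb E|x-x'|\le C\sqrt{\rho/N}$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in the gains.

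If $x<0$, then either $g^+x^->b$ or $y\le b$. In the second case $x'\le-b$ with conditional probability at least $\mathbb P(w\le-2b)$. Chebyshev's inequality therefore gives
$$
\mathbb P(x<0)\le C\nu,\qquad \mathbb P(x'<0)\le C\nu+1/N.
$$
By Cauchy–Schwarz, $e\le C(\nu+1/N)$.

If $e>e_0$, it follows that $\nu\ge c$ for large $T$. If $e\le e_0$, the coupling and (3.1) give $F(x')-F(x)=o(1)$. Then (3.2) yields
$$
e\ge c/\mu-o(1)\ge c/\sqrt S-o(1).
$$
Since $\sigma^2\le S\le C\rho$, in both cases $\nu\gtrsim S^{-1/2}$ for large $T$. Lemma 3.2 now gives
$$
J_T/N\gtrsim S+\rho S^{-1/2}\gtrsim\rho^{2/3}. \qquad∎
$$

The inequality $\nu\gtrsim S^{-1/2}$ came from time averaging. With Gaussian noise it holds at every stage, provided that no negative state is pushed above zero.

**Lemma 3.5.** Let $w$ be Gaussian, $x_0=0$, and $g_t\le0$ for all $t$. Then
$$
\mathbb E(x_t^-)^2\gtrsim(\mathbb Ex_t^2)^{-1/2}\qquad\text{for every }t\ge1 .
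$$

*Proof.* Rescale so that $\sigma=1$. Fix $t$ and put $S=\mathbb Ex_t^2\ge1$. For $0\le i<t$, let $\eta_i=\prod_{i<l<t}f_l^+$, so that $\eta_{t-1}=1$. Let $s$ be the least index with $\sum_{i=s}^{t-1}\eta_i^2\le100S$, and let $\tau$ be the first $i\ge s$ with $y_i\le0$.

We claim that $\mathbb P(\tau<t)\ge1/2$. This is clear if $s=0$, because $y_0=0$. Suppose $s\ge1$. On $\{\tau\ge t\}$, both $x_i$ and $f_i$ are positive for $s\le i<t$, so
$$
x_t=\eta_{s-1}y_{s-1}+\sum_{i=s-1}^{t-1}\eta_iw_i .
$$
Given $y_{s-1}$, the right side is Gaussian with variance above $100S$. It lies in $[-2\sqrt S,2\sqrt S]$ with probability below $1/4$. Also $\mathbb P(|x_t|>2\sqrt S)\le1/4$. This proves the claim.

For $i>\tau$ we have $\eta_ix_{i+1}\le(\eta_{i-1}x_i)^++\eta_iw_i$, while $\eta_\tau x_{\tau+1}\le\eta_\tau w_\tau$. Iterating this Lindley inequality gives, on $\{\tau<t\}$,
$$
x_t\le w_{t-1}+M,\qquad M=\max_{\tau\le i\le t-1}\ \sum_{l=i}^{t-2}\eta_lw_l .
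$$
The event $\{\tau=i\}$ is independent of $w_i,w_{i+1},\dots$. By Lévy's maximal inequality, conditionally on this event,
$$
\mathbb P(M\le1)\ge\mathbb P\big(|\mathcal N(0,100S)|\le1\big)\ge c/\sqrt S .
$$
Independently, $w_{t-1}\le-2$ with positive probability. Thus $\mathbb P(x_t\le-1)\ge c/\sqrt S$. ∎

### 3.2 Construction of Policies

**Proposition 3.6.** Let $A>1$ and $\rho\ge2$.

1. If $\mathbb Ee^{\lambda|w|}<\infty$ for some $\lambda>0$, then $J^{\rm opt}\lesssim\log^2\rho$. If $w$ is bounded, then $J^{\rm opt}\lesssim1$.
2. If $\mathbb E|w|^3<\infty$, then $J^{\rm con}\lesssim\rho^{2/3}$. This bound is attained with $g=0$ and $0\le f<1$.

*Proof.* (1) Take $y_t\equiv L$. For $t\ge1$ we have $x_t=L+w_{t-1}$ and $v_t=-(A-1)L-Aw_{t-1}$. The expected stage cost is at most $C(1+L^2+\rho e^{-cL})$. Choose $L=C\log\rho$. For bounded noise, a constant $L$ already makes $v_t^+=0$.

(2) Take $y=(1-\delta)x^+$ with $\delta=\rho^{-2/3}$. The stage cost is at most $A^2(x^2+\rho(x^-)^2)$. The recursion contracts the $2$-Wasserstein distance, so the long-run cost can be computed under its stationary law.

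Equating second and first moments before and after one step gives
$$
\mathbb Ex^2\le\sigma^2/\delta,\qquad \mathbb Ex^-=\delta\,\mathbb Ex^+\le\sigma\sqrt\delta .
$$
Moreover, $\chi_s(y)\ge\chi_s(x^+)\ge\chi_s(x)-2x^-$. Stationarity and Lemma 3.1 imply
$$
\mathbb P(y\le2s)\le Cs\sqrt\delta\qquad(s\ge e_0).
$$
Therefore
$$
\mathbb E(x^-)^2\le\mathbb E\big[w^2\,\mathbf 1_{\{y\le|w|\}}\big]\le C\sqrt\delta\ \mathbb E\big[w^2(e_0+|w|)\big].
$$
The cost is $\lesssim\delta^{-1}+\rho\sqrt\delta=2\rho^{2/3}$. ∎

To do better, we occasionally contract the state by a large factor and let the unstable dynamics expand it again. Relative to the contracted state, the noise is large. States near zero then become negative and are thrown far into the positive half-line. This is affordable because it happens while the state is physically small.

**Proposition 3.7 (Oscillating Gains).** If $A>1$, $\rho\ge2$ and $\mathbb Ew^4<\infty$, then
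$$
J^{\rm var}\le\sqrt\rho\,e^{C\sqrt{\log\rho}} .
$$

*Proof.* Set
$$
\epsilon=\min\{\tfrac12,(\log\rho)^{-1/2}\},\qquad n=\lceil\tfrac14\log_A\rho\rceil,\qquad L=A^n,\qquad \delta=L^{-2},\qquad k=C_2^{1/\epsilon},
$$
where the constant $C_2\ge2$ is fixed in Step 2. Let $\mathcal R(z)=z^++kz^-$.

*The schedule.* Time is divided into rounds. Each round has a level $j\in\{0,\dots,n\}$, drawn independently of everything else with probability $\pi_j$ proportional to $A^{-j(2-\epsilon)}$. Writing $s=A^j$, we have
$$
c\,s^{\epsilon-2}\le\pi_j\le s^{\epsilon-2}.
$$
A round of level $j$ lasts $j+1$ stages, whose noises we relabel $w_0,\dots,w_j$. From a starting value $\xi\ge0$, define
$$
\xi_0=\xi,\qquad z_i=\xi_i+A^{j-i}w_i,\qquad \xi_{i+1}=\mathcal R(z_i)\qquad(0\le i\le j).
$$
The next round starts from $(1-\delta)\xi_{j+1}$. The first round starts from $0$.

This recursion is realized by (2.4), with $y=A^{i-j}\xi_i$ followed by the state $x=A^{i-j}z_i$. The slopes are:

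- $(f,g)=(0,0)$ at time zero;
- $(f,g)=(A,Ak)$ inside a round;
- $(f,g)=(1-\delta)A^{-j'}(1,k)$ on entering a round of level $j'$.

Since $0\le f\le A$ and $0\le g\le Ak$, each stage costs at most
$$
C\big(x^2+\rho k^2(x^-)^2\big). \tag{3.5}
$$

Put $W_i=\sum_{l\le i}A^{-l}w_l$, so that $\mathbb EW_i=0$ and $\mathbb EW_i^4\le C$. Since $\mathcal R(z)\ge z^+$,
$$
z_i\ge\xi+sW_i,\qquad A^{i-j}z_i^-\le|w_i|. \tag{3.6}
$$

*Step 1: second moments.* We have $\mathcal R(z)^2\le z^2+k^2(z^-)^2$. Given $\xi$ and $j$, the second moments of all $z_i$ and of $\xi_{j+1}$ are therefore at most $\xi^2+Ck^2s^2$. Also $\sum_j\pi_js^2\le(n+1)L^\epsilon$.

Because of the contraction by $1-\delta$, all starting and final values have second moment at most
$$
\bar S=Ck^2nL^{2+\epsilon}.
$$
The expected sum of $x^2$ over one round is at most $Cn\bar S$.

*Step 2: repulsion from zero.* Put $X=1+\xi$. For every real $z$,
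$$
\big((1+z)^+\big)^\epsilon\ge1+\epsilon z-2\epsilon z^2-12|z|^3 .
$$
For $|z|\le1/2$ this is Taylor's formula, and otherwise the right side is nonpositive. With (3.6), it gives
$$
\mathbb E\big[(1+\xi_{j+1})^\epsilon\mid\xi,j\big]\ge X^\epsilon\big(1-C\epsilon(s/X)^2-C(s/X)^3\big).
$$
Use this bound for levels with $s\le X$, and the lower bound $0$ for the other levels. Summing geometric series,
$$
\sum_{s\le X}\pi_j\big(\epsilon(s/X)^2+(s/X)^3\big)+\sum_{s>X}\pi_j\le CX^{\epsilon-2}.
$$
Here $C$ is independent of $\epsilon$, because $\epsilon/(1-A^{-\epsilon})\le C$. The resulting lower bound on $\mathbb E[(1+\xi_{j+1})^\epsilon\mid\xi]$ is $X^\epsilon-C_1X^{2\epsilon-2}$, with $C_1$ independent of $k$.

If $X\le bL$, one level gives an additional gain. Take the least $j$ with $s\ge X/b$. Then $X<s\le AX/b$ and $\pi_j\ge cX^{\epsilon-2}$. With probability at least $c$, both $w_0\le-2b$ and $|W_j-w_0|\le C$ hold. On this event $z_0\le-X$, and so
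$$
\xi_{j+1}\ge kX+s(W_j-w_0)\ge(k-C)X\ge kX/2
$$
when $C_2$ is large. This level was previously counted as $0$. It therefore adds at least $c_1k^\epsilon X^{2\epsilon-2}=c_1C_2X^{2\epsilon-2}$, with $c_1$ independent of $k$ and $\epsilon$. Fix $C_2$ so that also $c_1C_2\ge C_1+1$.

If $X>bL$, then $X^{2\epsilon-2}\le CL^{2\epsilon-2}$. In both cases,
$$
\mathbb E\big[(1+\xi_{j+1})^\epsilon\mid\xi\big]\ge X^\epsilon+X^{2\epsilon-2}-CL^{2\epsilon-2}.
$$

The next starting value $X'=1+(1-\delta)\xi_{j+1}$ satisfies $X'^\epsilon\ge(1-\delta)(1+\xi_{j+1})^\epsilon$. By Step 1, $k^\epsilon=C_2$ and $n\le CL$,
$$
\mathbb E(1+\xi_{j+1})^\epsilon\le(C\bar S)^{\epsilon/2}\le CL^{2\epsilon}.
$$
Hence
$$
\mathbb EX'^\epsilon\ge\mathbb EX^\epsilon+\mathbb EX^{2\epsilon-2}-CL^{2\epsilon-2}.
$$
Sum over the first $T$ rounds. Since $\mathbb EX^\epsilon$ is bounded uniformly over the rounds,
$$
\frac1T\sum_{\text{rounds}}\mathbb EX^{2\epsilon-2}\le CL^{2\epsilon-2}+o(1). \tag{3.7}
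$$

*Step 3: the cost of negative states.* By (3.6), the state at position $i$ of a round satisfies
$$
\mathbb E\big[(x^-)^2\mid\xi,j\big]\le\mathbb E\big[w_i^2\,\mathbf 1_{\{s|W_i|>\xi\}}\mid\xi,j\big]\le C\min\{1,s^2/X^2\}.
$$
For $\xi\ge1$ this uses $\mathbb E[w_i^2W_i^2]\le C$. For $\xi<1$ it follows from $s^2/X^2\ge1/4$.

For each level, $\pi_j\min\{1,s^2/X^2\}\le X^{\epsilon-2}$. Given $\xi$, the expected sum of $(x^-)^2$ over a round is therefore at most $Cn^2X^{2\epsilon-2}$.

The first $T$ rounds contain the states $x_1,\dots,x_T$, and time zero contributes $O(1)$. By (3.5), Step 1 and (3.7), the cost averaged over the random levels satisfies
$$
\limsup_{T\to\infty}\frac{\mathbb EJ_T}{T}\le Ck^2n^2\big(L^{2+\epsilon}+\rho L^{2\epsilon-2}\big)\le\sqrt\rho\,e^{C\sqrt{\log\rho}} .
$$
The levels are independent of the noise and of $x_0$. For each $T$, some deterministic sequence of levels does at least as well as the average, and it defines a two-gain policy. ∎

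### 3.3 Sharp Performance Guarantees

We now collect the estimates.

**Theorem 3.8 (Price of Two-Gain Feedback).** Let Assumption 2.1 hold, with $Q+r_-=1$. All constants below depend only on $A$ and the noise law.

1. Suppose that $A>1$, $\rho\ge2$ and $\mathbb Ew^4<\infty$. Then
$$
J^{\rm Ric}\asymp\rho,\qquad J^{\rm con}\asymp\rho^{2/3},\qquad c\sqrt\rho\le J^{\rm var}\le\sqrt\rho\,e^{C\sqrt{\log\rho}} .
$$
Moreover, $J^{\rm opt}\gtrsim1$. If $w$ has an exponential moment, then $J^{\rm opt}\lesssim\log^2\rho$, and hence
$$
J^{\rm var}/J^{\rm opt}=\rho^{1/2+o(1)}\qquad\text{as }\rho\to\infty .
$$
2. Suppose that $A\le1$. Then $J^{\rm Ric}\lesssim J^{\rm opt}$, for every value of $\rho$.

*Proof.* (1) Recursion (2.5) gives $\max\{\hat P_t,\bar P_t\}\le Q+A^2r_+\lesssim\rho$. Its fixed points are at least $\max\{Q,(A^2-1)r_-\}\gtrsim1$. Lemma 2.2 then gives $J^{\rm Ric}\lesssim\rho$ and $J^{\rm opt}\gtrsim1$. The remaining bounds are Propositions 3.4, 3.6 and 3.7.

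(2) If $|A|<1$, zero control shows that both Riccati coefficients lie in $[Q,Q/(1-A^2)]$. If $A\le-1$, zero control for one stage gives
$$
\hat P_t\le Q+A^2\bar P_{t+1}\le(1+A^2)\bar P_t,
$$
and the same holds with the two coefficients exchanged. In both cases Lemma 2.2 proves the claim.

Let $A=1$. The fixed point of (2.5) is at most $Q+\sqrt{Qr}$, so $J^{\rm Ric}\lesssim Q+\sqrt{Qr_+}$. Consider any feasible policy that costs no more than the Riccati policy, and put
$$
s^2=\frac1T\sum_{t=1}^T\mathbb Ex_t^2\ge\sigma^2 .
$$
Then $s$ is bounded as $T\to\infty$, and $\mathbb E\chi_s(x_T)=O(\sqrt T)$. The time average of $\mathbb P(|y_t|\le2s)$ is at least $3/4$. Since $\chi_s(y_t)\ge\chi_s(x_t)-2v_t^+$, summing Lemma 3.1 over $t$ gives
$$
\frac1T\sum_{t<T}\mathbb Ev_t^+\ge\frac cs-o(1).
$$
Thus, for large $T$,
$$
J_T/T\ge Qs^2+c\,r_+/s^2\gtrsim Q+\sqrt{Qr_+}. \qquad∎
$$

The light-tail assumption of [1] implies an exponential moment, so it is covered by this theorem. Inequality (3.4) also shows that the lower bound $\sqrt\rho$ per stage is in force once $T\ge2n_0+C\sqrt\rho$.

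**Theorem 3.9 (No Sign Reversal).** Let Assumption 2.1 hold with $Q+r_-=1$, $A>1$, $\rho\ge2$, Gaussian noise and $x_0=0$. Add the constraint $Bu_t\le A|x_t|$, which has the form (2.1). In the resulting problem,
$$
J^{\rm var}\asymp J^{\rm con}\asymp\rho^{2/3},\qquad J^{\rm opt}\lesssim\log^2\rho .
$$

*Proof.* The new constraint forces $g_t\le0$. Lemmas 3.2 and 3.5 give
$$
J_T\gtrsim\sum_{t<N}\big(S_t+\rho S_t^{-1/2}\big)\gtrsim N\rho^{2/3}.
$$
The policy of Proposition 3.6(2) remains feasible and matches this bound.

For the last claim, take $y_t=\min\{L,Ax_t^+\}$. This policy is feasible, and its stage cost is at most $A^2(x^2+\rho(x^-)^2)$. For $y\ge0$, let $Z_y=A(y+w)^+-y$.

- If $y\ge1$, then $Z_y\ge A-1+Aw$.
- If $0\le y\le1$, then $|Z_y|\le A(1+|w|)$ and $\mathbb EZ_y\ge(A-1)\mathbb Ew^+$.

Hence there are constants $\lambda>0$ and $\theta<1$ with $\mathbb Ee^{-\lambda Z_y}\le\theta$ for all $y\ge0$. It follows that
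$$
\mathbb Ee^{-\lambda y_{t+1}}\le\theta\,\mathbb Ee^{-\lambda y_t}+e^{-\lambda L}.
$$
Since $(x^-)^2\le Ce^{-\lambda x}$, the long-run cost is at most $C(1+L^2+\rho e^{-\lambda L})$. Choose $L=C\log\rho$. ∎

## 4. Examples

### 4.1 One Strong and One Weak Actuator

Let $Q=1$ and $R=I_2$, let $w_t=\pm1$ with equal probabilities, and consider
$$
x_{t+1}=2x_t-u_t^{(1)}+\beta u_t^{(2)}+w_t,\qquad u_t\ge0 .
$$
For small $\beta$ we have $r_-=1$, $r_+=\beta^{-2}$ and $\rho=(1+\beta^{-2})/2$.

The policy $y_t\equiv2$ keeps $x_t\in\{1,3\}$ and $v_t\in\{0,-4\}$ after the first stage. It costs $13$ per stage for every $\beta$. By Theorem 3.8, as $\beta\to0$ the Riccati gains cost $\Theta(\beta^{-2})$, the best constant gains cost $\Theta(\beta^{-4/3})$, and the best time-varying gains cost $\beta^{-1+o(1)}$.

### 4.2 Failure of Projected Policy Gradient

We return to the time-varying model (2.1), with a scalar input $u_t\ge0$. The control problem is then convex. Projected policy gradient updates the vector $K$ of all gains in (2.2) by
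$$
K^{i+1}=\big(K^i-\eta\nabla J_T(K^i)\big)^+, \tag{4.1}
$$
where the positive part is taken coordinatewise.

**Theorem 4.1.** For all $\Gamma>1$ and $\Lambda\ge0$, there is a time-varying instance with $T=3$, $x_0=1$, centered Gaussian noise and constraint $u_t\ge0$, together with a number $\eta_0>0$, for which the following hold.

1. The two-gain objective has a local minimum whose cost is at least $\Gamma\inf_KJ_3(K)$.
2. For every $0<\eta\le\eta_0$ and every initial policy with gains in $[0,\Lambda]$, all iterates of (4.1) cost at least $\Gamma\inf_KJ_3(K)$.

*Proof.* Let the $w_t$ be standard normal and let $\epsilon,\beta\in(0,1]$. Take
$$
x_1=-\epsilon x_0+\beta u_0+\epsilon^2w_0,\qquad x_2=x_1+u_1+w_1,\qquad x_3=x_2-u_2+\epsilon w_2,
$$
$$
J_3=\mathbb E\big[\epsilon(x_0^2+x_1^2+x_2^2)+\epsilon\beta^2u_0^2+u_1^2+\epsilon u_2^2+x_3^2\big].
$$
The gain $\bar K_0$ plays no role. Put $m=\beta\hat K_0$ and $\kappa=(\hat K_1,\bar K_1,\hat K_2,\bar K_2)$. Then $J_3=G(m,\kappa)$, where $G$ does not depend on $\beta$.

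Gaussian convolution makes $G$ smooth. Its sublevel sets are compact: the cost of $u_0$ bounds $m$, and the later input costs successively bound the other gains, since $x_1$ and $x_2$ take both signs. Let $G_*(m)=\min_{\kappa\ge0}G(m,\kappa)$.

*Stationary points in $\kappa$.* Fix $m$. Stationarity in the last two gains forces $\hat K_2=1/(1+\epsilon)$ and $\bar K_2=0$, which are optimal whatever the earlier gains are. The cost-to-go at time $2$ is then, up to a constant,
$$
\epsilon x^2+\tfrac{\epsilon}{1+\epsilon}(x^+)^2+(x^-)^2 .
$$
This function is convex, so the remaining problem in $(\hat K_1,\bar K_1)$ is convex. Every point that is stationary in $\kappa$ therefore has cost $G_*(m)$.

*A barrier.* Let $\Psi(u)=u^2+\mathbb E((u+w)^-)^2$. Since $\Psi'(0)<0$ and $\Psi''\ge2$, it has a minimizer $u_*>0$ with value $\Psi_*>0$, and $\Psi(u)\ge\Psi_*+(u-u_*)^2$. Define $\gamma>0$ by $3\gamma=(1-2/\pi)u_*^2$. Below, $o(1)$ refers to $\epsilon\to0$.

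If $m\le\epsilon$, then $\|x_1^+\|\le\epsilon^2$. We have $G\ge\mathbb E[u_1^2+(x_2^-)^2]$ and $(u_1+w_1)^-\le x_2^-+x_1^+$. Therefore
$$
\sqrt G\ge\sqrt{\mathbb E\Psi(u_1)}-\epsilon^2,
$$
and $G\ge\Psi_*-o(1)$ throughout this region.

At $m=\epsilon$, the input $u_1$ is a linear combination of $w_0^+$ and $w_0^-$. Least squares gives $\mathbb E(u_1-u_*)^2\ge3\gamma$, so
$$
G_*(\epsilon)\ge\Psi_*+3\gamma-o(1).
$$
At $m=0$, the choice $\kappa=(0,u_*/\epsilon,1,0)$ gives $u_1=u_*(1-\epsilon w_0)^+$, so
$$
G_*(0)\le\Psi_*+o(1).
$$
Finally, $m=\epsilon^{-1/4}$ and $\kappa=(0,0,1,0)$ give $G=o(1)$.

Put $a_1=\Psi_*+\gamma$, and fix $\epsilon$ so small that
$$
G_*(0)<a_1<G_*(\epsilon),\qquad \inf_{m\le\epsilon}G\ge\Gamma\inf G . \tag{4.2}
$$
A minimizer of $G$ over $\{m\le\epsilon\}$ then has $m<\epsilon$. This proves (1).

*The iterates.* Choose $m_1\in(0,\epsilon)$ with $G_*<a_1$ on $[0,m_1]$. Let $a_0\ge a_1$ bound $G$ on $[0,m_1]\times[0,\Lambda]^4$. Let $M\ge1$ bound the gradient and Hessian of $G$ on the unit neighborhood of $\{G\le a_0\}$, and put $\eta_0=1/M$. These quantities do not depend on $\beta$.

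Consider a step with $\eta\le\eta_0$ that starts in $\{G\le a_0\}$. By the descent lemma, the cost does not exceed its starting value anywhere on the segment joining the two iterates. It decreases by at least $|\kappa'-\kappa|^2/(2\eta)$. The step changes $m$ by at most $\eta\beta^2M$.

The compact set $\Omega=\{m\le m_1,\ a_1\le G\le a_0\}$ contains no point that is stationary in $\kappa$. The coordinates of $(\kappa-\kappa')/\eta$ are $\min\{\partial_{\kappa_l}G,\kappa_l/\eta\}$, and their moduli do not decrease as $\eta$ decreases. Hence there is $\zeta>0$, independent of $\beta$, such that $|\kappa'-\kappa|\ge\eta\zeta$ on $\Omega$ for all $\eta\le\eta_0$.

At most $2a_0/(\eta\zeta^2)$ steps can therefore start in $\Omega$. Choose $\beta$ so small that
$$
\beta\Lambda+2a_0M\beta^2/\zeta^2<m_1 .
$$
The iterates then reach $\{G<a_1\}$ while $m<m_1$. By (4.2) and the descent property along segments, they never cross $m=\epsilon$ afterwards. The last inequality in (4.2) proves (2). ∎

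## 5. Conclusion

For time-invariant cone-constrained problems with two-sided actuation and a fixed light-tailed noise law, the loss of two-gain feedback changes character at $A=1$. It is bounded for $A\le1$. For $A>1$ it grows with exponent $1$, $2/3$ or $1/2$ in the asymmetry, according to whether the gains come from the noise-free Riccati equations, are optimized as constants, or may vary in time. On time-varying problems, policy gradient can fail to find even the best policy in the class. The constrained portfolio example of [1] has no additive noise and is not affected by these results.

The policy in Proposition 3.6(1) is a two-gain policy whose switching point has moved from $0$ to $L/A$. In the setting of Theorem 3.8(1), this one extra parameter reduces the loss to a logarithmic power. Two questions remain open: the exact subpolynomial factor in $J^{\rm var}$, and whether the failure in Theorem 4.1 also occurs with time-invariant data.
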